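# Limits of Proper Approximation for ReLU Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a polynomial-time algorithm can fit a ReLU under square loss when its output must itself be a ReLU. Diakonikolas, Goel, Karmalkar, Klivans and Soltanolkotabi showed that a convex surrogate gives a constant-factor approximation under concentration and anti-concentration conditions on the marginal. Assuming the Exponential Time Hypothesis, we prove that these conditions do not allow a proper approximation scheme, even for symmetric marginals with exponential tails. An improper scheme does exist there.

For symmetric marginals with stretched-exponential tails we determine the best ratio exactly. It is a constant $\rho^*$ between $1.38$ and $1.39$, attained by a semidefinite program, while the surrogate has ratio $2$.

Our main tool turns a hard entanglement-testing instance into a light-tailed isotropic distribution. Either some projection of this distribution is close to an arbitrary prescribed law, or every projection is close to Gaussian.

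## 1 Introduction

ReLU regression asks for the single rectified unit that best explains a distribution of labeled examples. We work in the agnostic model, where the labels are arbitrary.

Let $\mathsf{ReLU}_w(x)=\max\{0,\langle w,x\rangle\}$. The learner receives samples from a distribution $\mathcal D$ on $\mathbb R^d\times[-1,1]$. Write
$$L(h)=\mathbb E_{\mathcal D}[(h(x)-y)^2],\qquad L(w)=L(\mathsf{ReLU}_w),\qquad \mathsf{opt}=\min_w L(w).$$
A learner has *ratio* $\rho$ if, given $\epsilon>0$, it outputs with probability at least $2/3$ a hypothesis $h$ with $L(h)\le\rho\cdot\mathsf{opt}+\epsilon$. It is *proper* if $h$ is a ReLU.

Diakonikolas, Goel, Karmalkar, Klivans and Soltanolkotabi [DGKKS20] gave two algorithms for this problem. The first is proper. It minimizes a convex surrogate and has constant ratio for isotropic log-concave marginals. The second is an improper polynomial-time approximation scheme (PTAS) for subgaussian marginals.

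The constant ratio uses log-concavity only through two consequences. One is a lower bound on two-dimensional densities (their Lemma 5.2), and the other is a stretched-exponential upper bound (their Lemma 3.2). Accordingly, call an isotropic distribution **$(\alpha,K)$-regular** if each of its two-dimensional orthogonal projections has a density $p$ with
$$p(z)\le K e^{-\|z\|^\alpha/K}\ \text{ for all } z,\qquad p(z)\ge 1/K\ \text{ for }\|z\|\le1 .$$
Isotropic log-concave distributions are $(1,O(1))$-regular. Call a marginal *symmetric* if $x$ and $-x$ have the same law. The surrogate is then exactly quadratic and has ratio $2$.

**Question 1.** *Does ReLU regression have a proper PTAS on regular marginals? If not, how far can the constant be lowered?*

We answer the first part negatively. Throughout, ETH is the hypothesis that no randomized algorithm decides 3-SAT with $N$ clauses in time $2^{o(N)}$.

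**Theorem 1.1.** *Assume ETH. There is a constant $K$ such that no polynomial-time proper learner has ratio $1.02$ on symmetric $(1,K)$-regular marginals, even with labels in $[0,1]$.*

The improper scheme of [DGKKS20] adapts to this class (Proposition 6.1). So at exponential tails a PTAS exists, but it must be improper.

For symmetric marginals we answer the second part exactly. The constant $\rho^*$ below is given by Definition 2.4 and satisfies $1.38<\rho^*\le1.39$.

**Theorem 1.2.**

(a) *There is a proper learner with ratio $\rho^*$ for every symmetric isotropic marginal with $\mathbb E\|x\|^4\le B$. It runs in time $\mathrm{poly}(d,B,1/\epsilon)$.*

(b) *Assume ETH. For every $1\le\rho<\rho^*$ there are $\alpha,K>0$ such that no polynomial-time proper learner has ratio $\rho$ on symmetric $(\alpha,K)$-regular marginals.*

Regular marginals have $B=O_{\alpha,K}(d^2)$, so the two parts match. Without symmetry, the constant of [DGKKS20] depends on the regularity parameters, and this cannot be avoided.

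**Theorem 1.3.** *Assume ETH. For every $\rho\ge1$ there are $\alpha,K>0$ such that no polynomial-time proper learner has ratio $\rho$ on $(\alpha,K)$-regular marginals, even if every label equals $1$.*

All three lower bounds hold for a fixed constant $\epsilon$. They exclude time $d^{(\log d)^{1-c}}$ for every constant $c>0$. They make no claim about the smaller classes of log-concave or subgaussian marginals.

### 1.1 Our Approach

The difficulty is to encode a hard search problem while keeping the tails light in *every* direction. Three observations make this possible.

- Suppose the coordinates of $x$ are degree-$J$ polynomials in Gaussians. Then every unit projection of an isotropic $x$ has tails $\exp(-\Omega(t^{2/J}))$, whatever the polynomials encode.

- Such a projection is nearly Gaussian unless one of its coefficient tensors correlates with a product of two tensors. By a theorem of Harrow and Montanaro, it is hard to decide whether a given operator fixes a product vector or nearly annihilates all of them. Filtering the coefficient tensors through this operator makes it hard to decide whether any non-Gaussian direction exists.

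- If the operator fixes $v\otimes v$, then all tensor powers of $v$ survive the filter. Combining them lets us prescribe the law of the hidden projection.

Thus the best ReLU can use any law with a given mean and variance, while an efficient proper learner is confined to the Gaussian law. The constant $\rho^*$ is the worst-case price of this restriction. A semidefinite relaxation with Gaussian rounding pays exactly the same price.

### 1.2 Prior and Related Work

The constant-factor guarantee of [DGKKS20] has been extended to more activations and marginals [DKTZ22, WZDD23]. For Gaussian marginals, [DKKTZ21] give a proper learner with additive error, and [LWY27] give a proper PTAS. Theorem 1.1 shows that neither guarantee extends to exponential tails.

Earlier lower bounds are mainly of two kinds. Those for Gaussian marginals [GKK19, DKZ20, GGK20, DKPZ21, DKR23, DKKTZ23] concern accuracy tending to zero, and are compatible with a PTAS. Those for arbitrary marginals [MR18, DKMR22] exclude every constant factor, so their instances lie outside any fixed regular class. To our knowledge, no previous result excludes a proper PTAS on such a class.

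With constant labels and a symmetric marginal, ReLU regression amounts to maximizing $\mathbb E|\langle w,x\rangle|$ on the sphere. This is the little Grothendieck problem. Nesterov's factor $2/\pi$ for it [Nes98] is optimal by [BRS17], whose instances come with no tail bound. That factor corresponds to the ratio $2-2/\pi\approx1.363$, which is strictly below $\rho^*$.

We borrow several ideas. Our rounding follows [Nes98], and matching a lower bound to the worst case of a rounding scheme is in the spirit of [Rag08]. Barak et al. [BBH+12] used the theorem of [HM13] to prove hardness of $2\to4$ norms. Hidden non-Gaussian directions are standard in statistical query lower bounds [DKS17], where the hidden law must match many Gaussian moments. Ours matches only two. Symmetry was used for learning ReLUs in [GKM18].

## 2 Preliminaries

**Notation.** We write $t_\pm=\max\{\pm t,0\}$. The letter $Z$ denotes a standard Gaussian, with density $\varphi$ and upper tail $\bar\Phi$. A real random variable is *standardized* if it has mean $0$ and variance $1$. A random vector is *isotropic* if it has mean $0$ and identity covariance. The distance $W_2$ between two laws is the least $L_2$ distance over all couplings. Tensors carry the Frobenius norm.

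**Model of computation.** Learners read samples to finite precision. All distributions below can be sampled to any required precision in polynomial time, and we suppress rounding.

**Lemma 2.1 (Symmetric marginals).** *Let the marginal be symmetric and isotropic. Put $a=2\,\mathbb E[yx]$ and $g=2y-\langle a,x\rangle$. Then*
$$4L(w)=\|w-a\|^2+\mathbb E\,(g-|\langle w,x\rangle|)^2. \tag{1}$$
*The surrogate of [DGKKS20] is minimized at $a$, and $L(a)\le2\,\mathsf{opt}$. Moreover, $\|w\|\le\sqrt2\,(1+\sqrt{L(w)})$ for all $w$.*

*Proof.* Let $t=\langle w,x\rangle$. Then $2(y-t_+)=\langle a-w,x\rangle+(g-|t|)$. The two summands are orthogonal, since $\mathbb E[gx]=0$ and $\mathbb E[|t|x]=0$. This gives (1).

The surrogate is $\mathbb E[t_+^2/2-yt]=\|w\|^2/4-\langle a,w\rangle/2$, which is minimized at $a$. For an optimal $w^*$, the triangle inequality and (1) give
$$4L(a)\le\big(\|w^*-a\|+\|g-|\langle w^*,x\rangle|\|_2\big)^2\le 8\,\mathsf{opt}.$$
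Finally, $\|w\|/\sqrt2=\|t_+\|_2\le1+\sqrt{L(w)}$. ∎

The factor $2$ is attained by the uniform distribution on $\{\pm1\}^d$ with $y\equiv1$.

**Lemma 2.2 (Smoothing).** *Let $x$ be isotropic. Suppose it is a mixture, with weights at least $p_0$, of vectors whose coordinates are polynomials of degree at most $J$ in Gaussians, where $J\ge2$. Let $x'=\sqrt{1-\tau^2}\,x+\tau z$, with $z$ an independent standard Gaussian vector and $0<\tau<1$. Then $x'$ is $(2/J,K)$-regular with $K=K(J,p_0,\tau)$, and $\|\langle w,x'-x\rangle\|_2\le\sqrt2\,\tau\|w\|$ for all $w$.*

*Proof.* Let $X$ be a two-dimensional projection of $\sqrt{1-\tau^2}\,x$. On each component of the mixture, $\mathbb E\|X\|^2\le2/p_0$. The tail bound for Gaussian polynomials [Jan97, Theorem 6.7] gives $\Pr[\|X\|>t]\le Ce^{-t^{2/J}/C}$ with $C=C(J,p_0)$.

The corresponding projection of $x'$ has density $p(u)=(2\pi\tau^2)^{-1}\mathbb E\,e^{-\|u-X\|^2/2\tau^2}$. The upper bound on $p$ follows by splitting on the event $\|X\|>\|u\|/2$. The lower bound follows from $\Pr[\|X\|\le2]\ge1/2$. The last claim holds because $(1-\sqrt{1-\tau^2})^2+\tau^2\le2\tau^2$. ∎

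**The threshold.** A *type* is a triple $\theta=(m,s,g)\in\mathbb R^3$ with $s\ge0$. One should think of $m$ and $s$ as the mean and standard deviation of $\langle w,x\rangle$ in (1). For standardized $\zeta$ and $\lambda\ge0$, define
$$\begin{aligned}
\mathsf{cost}_\zeta(\theta)&=s^2+\mathbb E(g-|m+s\zeta|)^2=g^2+m^2+2s^2-2g\,\mathbb E|m+s\zeta|,\\
\mathsf{sdp}(\theta)&=g^2+m^2+2s^2-2g_+\sqrt{m^2+s^2}+2g_-|m|,\\
\mathsf{rnd}_\lambda(\theta)&=\mathsf{cost}_Z(m,\lambda s,g).
\end{aligned}$$

**Lemma 2.3.** $\mathsf{sdp}(\theta)=\inf_\zeta\mathsf{cost}_\zeta(\theta)$.

*Proof.* We always have $|m|\le\mathbb E|m+s\zeta|\le\sqrt{m^2+s^2}$. The upper bound is attained when $m+s\zeta$ takes the values $\pm\sqrt{m^2+s^2}$ with mean $m$. The lower bound is approached as $p\to0$ when $\zeta$ equals $\pm p^{-1/2}$ with probability $p/2$ each, and $0$ otherwise. ∎

**Definition 2.4.** A *profile* is a finitely supported distribution $\pi$ on types. The constant $\rho^*$ is the least $\rho$ such that every profile satisfies
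$$\inf_{\lambda\ge0}\mathbb E_\pi[\mathsf{rnd}_\lambda]\le\rho\cdot\mathbb E_\pi[\mathsf{sdp}].$$

Let $\zeta^\circ=(1-Z^2)/\sqrt2$. The following estimates are proved in Appendix A.

**Lemma 2.5.**

(i) $\mathsf{cost}_Z(1,s,4.9)\ge15.21$ *for every $s\ge0$.*

(ii) $\mathsf{cost}_{\zeta^\circ}(1,1/\sqrt2,4.9)<14.83$.

(iii) $1.38<\rho^*\le1.39$.

**Organization.** Section 3 constructs the hard distributions, and Section 4 derives the lower bounds from them. Section 5 gives the matching algorithm. Section 6 records the improper scheme.

## 3 Hiding a Non-Gaussian Direction under Light Tails

In this section we prove the hardness result behind all three lower bounds.

**Theorem 3.1.** *Fix standardized random variables $\zeta_1,\dots,\zeta_k$ and $\gamma>0$. There are a constant $J\ge2$ and a reduction that maps a 3-CNF with $N$ clauses to isotropic random vectors $\xi_1,\dots,\xi_k$ in $\mathbb R^d$, where $d=2^{\tilde O(\sqrt N)}$. Their coordinates are polynomials of degree at most $J$ in Gaussians, computable in time $\mathrm{poly}(d)$. Furthermore:*

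1. *If the formula is satisfiable, one unit vector $u$ has $W_2(\langle u,\xi_i\rangle,\zeta_i)\le\gamma$ for all $i$.*
2. *Otherwise, $W_2(\langle u,\xi_i\rangle,Z)\le\gamma$ for all $i$ and all unit vectors $u$.*

*If $k=1$ and $\zeta_1=\zeta^\circ$, one can take $J=2$.*

We use two published results. The first comes from the two-prover quantum protocol for 3-SAT with perfect completeness.

**Fact 1 ([HM13], building on [ABD+09]).** *Fix $\delta>0$. From a 3-CNF with $N$ clauses one can compute, in time $\mathrm{poly}(n)$, an operator $0\preceq M_0\preceq I$ on $\mathbb C^n\otimes\mathbb C^n$, where $n=2^{\tilde O(\sqrt N)}$. The maximum of $\langle a\otimes b,M_0(a\otimes b)\rangle$ over unit $a,b$ is $1$ if the formula is satisfiable, and at most $\delta^2$ otherwise.*

For a Euclidean space $\mathcal H$ with standard Gaussian vector $G$, let $I_j$ be the usual linear isometry from $\mathrm{Sym}^j(\mathcal H)$ onto the $j$-th Hermite level. For unit $h$, it sends $h^{\otimes j}$ to the normalized $j$-th Hermite polynomial of $\langle h,G\rangle$.

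A *flattening* of a $j$-tensor is the matrix whose rows are indexed by its first $a$ slots and whose columns are indexed by the rest, where $0<a<j$. The tensor is *$\delta$-flat* if all its flattenings have operator norm at most $\delta$.

**Fact 2 ([NP05, PT05]).** *Fix $J$, and consider a sequence of tuples $(X_1,\dots,X_J)$, where $X_j$ is a symmetric $j$-tensor. Suppose $\|X_j\|\to\sigma_j$, and the Gram matrix of each flattening of each $X_j$ tends to $0$ in Frobenius norm. Then $(I_j(X_j))_{j\le J}$ converges in law to independent centered Gaussians with variances $\sigma_j^2$.*

The proof of Theorem 3.1 rests on three lemmas, which we prove afterwards.

**Lemma 3.2 (A real instance).** *Fix $\delta>0$. With size and time bounds as in Fact 1, one can compute $0\preceq M\preceq I$ on $\mathbb R^n\otimes\mathbb R^n$ with the following property. If the formula is satisfiable, then $M(v\otimes v)=v\otimes v$ for some unit $v$. Otherwise, $\|M(a\otimes b)\|\le\delta\|a\|\|b\|$ for all $a,b$.*

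**Lemma 3.3 (Flat tensors are Gaussian).** *For all $J$ and $\gamma>0$ there is $\delta>0$ with the following property. If $X_j$ is a $2\delta$-flat symmetric $j$-tensor of norm at most $1$ for each $j\le J$, then $\sum_jI_j(X_j)$ is within $\gamma$ in $W_2$ of the centered Gaussian with the same variance.*

**Lemma 3.4 (Equal Hermite weights).** *There are constants $\ell$ and $J\ge2$, numbers $b_j\ge0$ with $\sum_{j=1}^Jb_j^2=1$, and unit tensors $F_{ij}\in\mathrm{Sym}^j(\mathbb R^\ell)$ such that each $f_i=\sum_{j=1}^Jb_jI_j(F_{ij})$ satisfies $W_2(f_i,\zeta_i)\le\gamma$.*

The weights $b_j$ do not depend on $i$. This is what lets a single direction realize all $k$ laws.

*Proof of Theorem 3.1.* Take $\ell,J,b_j,F_{ij}$ from Lemma 3.4. In the special case $\zeta_1=\zeta^\circ$, take instead $\ell=1$, $J=2$, $(b_1,b_2)=(0,1)$ and $F_{11}=F_{12}=-1$. Take $\delta$ from Lemma 3.3 and $M$ from Lemma 3.2.

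*Construction.* Let $\mathcal V=\bigoplus_{j=1}^J\mathrm{Sym}^j(\mathbb R^n)$ and $d=\dim\mathcal V=n^{O(1)}$. Let $G$ be an $\ell\times n$ Gaussian matrix.

For $F\in\mathrm{Sym}^j(\mathbb R^\ell)$ and $X\in\mathrm{Sym}^j(\mathbb R^n)$, let $F\boxtimes X\in\mathrm{Sym}^j(\mathbb R^\ell\otimes\mathbb R^n)$ be their slotwise tensor product. Its norm is $\|F\|\|X\|$, and its flattenings are Kronecker products of those of $F$ and $X$. For unit $v$,
$$I_j(F\boxtimes v^{\otimes j})(G)=I_j(F)(Gv). \tag{2}$$
Indeed, this is the definition when $F=h^{\otimes j}$, and such tensors span $\mathrm{Sym}^j(\mathbb R^\ell)$.

Define a random vector $P_i\in\mathcal V$ by
$$\langle P_i,X\rangle=\sum_jI_j(F_{ij}\boxtimes X_j)(G)\qquad\text{for } X=(X_j)_j\in\mathcal V.$$
Different Hermite levels are orthogonal, so $P_i$ is isotropic.

Let $M_{a,a+1}$ denote $M$ acting on slots $a$ and $a+1$, and let $\Pi$ denote symmetrization. Put $q=\lceil\delta^{-2}\rceil$. Define $T=\bigoplus_jT_j$ on $\mathcal V$ by $T_1=I$ and $T_j=(\Pi M_{1,2}\Pi)^q$ for $j\ge2$. Then $0\preceq T\preceq I$. With $z$ an independent standard Gaussian vector in $\mathcal V$, set
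$$\xi_i=TP_i+(I-T^2)^{1/2}z .$$
This vector is isotropic and has degree at most $J$.

*Satisfiable formulas.* Let $u=(b_jv^{\otimes j})_j$, a unit vector. Then $Tu=u$, so (2) gives $\langle u,\xi_i\rangle=f_i(Gv)$. Since $Gv$ is a standard Gaussian vector, item 1 follows.

*Unsatisfiable formulas.* Let $u$ be a unit vector and $X=Tu$. We claim that each $X_j$ is $2\delta$-flat. Fix $j\ge2$ and write $S=\Pi M_{1,2}\Pi$. Then
$$\|(I-M_{1,2})X_j\|^2\le\langle X_j,(I-M_{1,2})X_j\rangle=\langle u_j,S^{2q}(I-S)u_j\rangle\le\frac1{2q}\le\delta^2 .$$
Since $X_j$ is symmetric, the same bound holds for every $M_{a,a+1}$.

Take unit tensors $A$ and $C$ of orders $a$ and $j-a$. Expand them in the standard basis of all slots except the two adjacent ones:
$$A=\sum_\mu e_\mu\otimes A_\mu,\qquad C=\sum_\nu C_\nu\otimes e_\nu,\qquad A_\mu,C_\nu\in\mathbb R^n .$$
Lemma 3.2 gives $\|M_{a,a+1}(A\otimes C)\|^2=\sum_{\mu,\nu}\|M(A_\mu\otimes C_\nu)\|^2\le\delta^2$. Hence
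$$|\langle X_j,A\otimes C\rangle|\le\|(I-M_{a,a+1})X_j\|+\|M_{a,a+1}(A\otimes C)\|\le2\delta,$$
which proves the claim.

It follows that $F_{ij}\boxtimes X_j$ is also $2\delta$-flat. By Lemma 3.3, $\langle P_i,X\rangle$ is within $\gamma$ of $\mathcal N(0,\|X\|^2)$. The variable $\langle u,\xi_i\rangle$ is obtained from it by adding an independent $\mathcal N(0,1-\|X\|^2)$ variable. Item 2 follows. ∎

*Proof of Lemma 3.2.* Let $\mathcal K=\mathbb C^n\otimes\mathbb C^n$. Define $M_1$ on $\mathcal K\otimes\mathcal K$ by applying $M_0$ to the first factor of the first copy and the second factor of the second copy.

Let $\mathcal H$ be the real Euclidean space of Hermitian operators on $\mathcal K$, of dimension $n^4$. Then $\mathcal H\otimes\mathcal H$ is the space of Hermitian operators on $\mathcal K\otimes\mathcal K$. Put $M(X)=M_1XM_1$. This map is self-adjoint. Its eigenvalues are products of two eigenvalues of $M_1$, so they lie in $[0,1]$.

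If the formula is satisfiable, $M_0$ fixes a unit vector $\psi=a\otimes b$. Then $M_1$ fixes $\psi\otimes\psi$, and $v=\psi\psi^*$ works.

Otherwise, let $A,B\in\mathcal H$ have norm $1$. Then $A^2$ and $B^2$ are density matrices, and
$$\|M(A\otimes B)\|^2\le\|M_1(A\otimes B)\|^2\le\operatorname{tr}\big(M_1(A^2\otimes B^2)\big)\le\delta^2 .$$
The last step holds because the reduced state on which $M_0$ acts is a mixture of pure product states. Rename $n^4$ as $n$. ∎

*Proof of Lemma 3.3.* If the lemma fails, there is a sequence of counterexamples with $\delta\to0$. Pass to a subsequence on which every $\|X_j\|$ converges. Each flattening has a Gram matrix of Frobenius norm at most $2\delta\|X_j\|$. By Fact 2, the sums converge in law to a centered Gaussian, and their second moments converge to its variance. These two properties imply convergence in $W_2$, a contradiction. ∎

*Proof of Lemma 3.4.* Average the quantile function of $\zeta_i$ over $2^r$ equal intervals and rescale to variance $1$. For large $r$, this gives standardized functions $\phi_i:\mathbb F_2^r\to\mathbb R$ whose laws are within $\gamma/2$ of $\zeta_i$ in $W_2$.

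Take $\ell=2^r$ independent Gaussians $Z_l$ indexed by $l\in\mathbb F_2^r$, and put $\Theta=\sum_l\mathbf 1[Z_l<0]\,l\in\mathbb F_2^r$. For $c\ne0$,
$$(-1)^{c\cdot\Theta}=\prod_{l:\,c\cdot l=1}\operatorname{sign}Z_l .$$
Each such product has exactly $\ell/2$ factors. Hence each has mean zero, so $\Theta$ is uniform. Also, their $j$-th Hermite components have a common norm $\beta_j$. For different $c$ these components are orthogonal, because in some variable one is odd and the other is even.

Expanding $\phi_i$ in characters now shows that the $j$-th Hermite component of $\phi_i(\Theta)$ has norm $\beta_j$, for every $i$. Truncate at a large degree $J$ and rescale to variance $1$. This moves each function by at most $\gamma/2$ in $L_2$ and keeps the weights equal. ∎

## 4 Hardness of Approximation for ReLU Regression

We now turn any profile into a gap for ReLU regression.

**Lemma 4.1.** *Let a profile have atoms $\theta_i=(m_i,s_i,g_i)$ and weights $p_i>0$, and let $\zeta_i$ be standardized. Put*
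$$Y=\sum_ip_i\,\mathsf{cost}_{\zeta_i}(\theta_i),\qquad R=\inf_{\lambda\ge0}\sum_ip_i\,\mathsf{rnd}_\lambda(\theta_i),$$
*and suppose $\rho\ge1$ and $\rho Y<R$. Then there are constants $K,c_1,c_2$ with $\rho c_1<c_2$ and a reduction from 3-SAT to efficiently samplable distributions $\mathcal D$ in dimension $2^{\tilde O(\sqrt N)}$ such that:*

1. *The marginal is symmetric and $(2/J,K)$-regular, with $J$ as in Theorem 3.1 for a small enough $\gamma$.*
2. *The labels lie in $[-1,1]$. They lie in $[0,1]$ if $g_i\ge|m_i|$ for all $i$.*
3. *Satisfiable formulas give $\mathsf{opt}\le c_1$, and unsatisfiable formulas give $\mathsf{opt}\ge c_2$.*

*Proof.* Write $\bar m^2=\sum p_im_i^2$ and $\bar s^2=\sum p_is_i^2\le Y$. We have $\bar s>0$, since otherwise $Y=R$. Fix $0<\gamma<1/3$ with
$$\rho(1+2\gamma)^2Y<(1-3\gamma)^2R,$$
and fix $A>\bar m/\gamma$. Let $\xi_i$ come from Theorem 3.1.

Draw $i$ with probability $p_i$ and an independent uniform sign $\sigma$. Output one of the following two examples, each with probability $1/2$:
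$$x=\sigma\,(m_i,\ s_i\xi_i),\quad y=\frac{g_i+\sigma m_i}2;\qquad\qquad x=\sigma\,(A,\ 0),\quad y=\frac{A+\sigma A}2 .$$
The second kind forces the first weight to be near $1$.

For a random variable $t$ jointly distributed with $i$, define
$$\Psi(t)=\big(\mathbb E[(m_i-t)^2+(g_i-|t|)^2]\big)^{1/2}.$$
The triangle inequality gives $|\Psi(t)-\Psi(t')|\le\sqrt2\,\|t-t'\|_2$. Also $\Psi(m_i+s_i\zeta_i)^2=Y$, and $\Psi(m_i+\lambda s_iZ)^2\ge R$ for all $\lambda\ge0$.

For real $m,g,t$, the average of $\big(\frac{g+\sigma m}2-(\sigma t)_+\big)^2$ over $\sigma$ is $\frac14[(m-t)^2+(g-|t|)^2]$. So for $w=(b,u)$,
$$8L(w)=\Psi\big(bm_i+s_i\langle u,\xi_i\rangle\big)^2+A^2\big[(1-b)^2+(1-|b|)^2\big]. \tag{3}$$

If the formula is satisfiable, take $b=1$ and the unit vector $u$ of Theorem 3.1. Then
$$\sqrt{8\,\mathsf{opt}}\le\sqrt Y+\sqrt2\,\gamma\bar s\le(1+2\gamma)\sqrt Y .$$

Suppose it is unsatisfiable, and consider any $w$ with $8L(w)\le R$. By (3) and isotropy of the $\xi_i$, we have $A|1-b|\le\sqrt R$ and $\bar s\|u\|\le\sqrt R$. Theorem 3.1 couples $bm_i+s_i\langle u,\xi_i\rangle$ with $m_i+\|u\|s_iZ$ at $L_2$ distance at most
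$$|1-b|\,\bar m+\gamma\bar s\|u\|\le2\gamma\sqrt R .$$
Hence $\sqrt{8L(w)}\ge(1-3\gamma)\sqrt R$. The same bound is trivial for all other $w$.

It remains to normalize. The marginal is symmetric, with covariance $\frac12\operatorname{diag}(A^2+\bar m^2,\ \bar s^2I)$. Rescaling coordinates makes it isotropic without changing $\mathsf{opt}$. Dividing the labels by a constant puts them in $[-1,1]$ and preserves the ratio of the two bounds.

Finally, apply Lemma 2.2. By Lemma 2.1, optimal vectors have norm at most $3$ before and after smoothing, so $\sqrt{\mathsf{opt}}$ moves by at most $5\tau$. A small constant $\tau$ preserves the gap. None of the constants depends on the formula. ∎

**From a gap to a lower bound.** Suppose a proper learner has ratio $\rho$ on a regular class for which we have such a gap. Run it with $\epsilon=(c_2-\rho c_1)/3$.

The lower bound on the density gives $\|\mathsf{ReLU}_w\|_2=\Omega_K(\|w\|)$. Thus every $w$ with $L(w)\le1$ has norm $O_K(1)$. Since $c_2\le 1$, we may reject if the output is longer. Otherwise, estimate its loss to within $\epsilon/2$ from fresh samples, and accept if the estimate is below $c_2-\epsilon$.

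After a constant number of repetitions, this decides satisfiability. If the learner takes time $d^{(\log d)^{1-c}}$, the total time is $2^{o(N)}$, contradicting ETH. So it suffices to exhibit the gaps.

**Proof of Theorem 1.1.** Apply Lemma 4.1 to the single type $(1,1/\sqrt2,4.9)$ and the law $\zeta^\circ$. Lemma 2.5 gives $R/Y>15.21/14.83>1.02$. Here $J=2$, so $\alpha=1$, and the labels lie in $[0,1]$. ∎

**Proof of Theorem 1.2(b).** Since $\rho<\rho^*$, some profile has $R>\rho\,\mathbb E_\pi[\mathsf{sdp}]$. By Lemma 2.3 we can choose the $\zeta_i$ so that $R>\rho Y$. Apply Lemma 4.1. ∎

**Proof of Theorem 1.3.** Fix $0<p<1/(6\rho)$ and put $\kappa=\sqrt{(1-p)/p}$. Let $\zeta$ equal $1/\kappa$ with probability $1-p$, and $-\kappa$ otherwise. This variable is standardized.

Apply Theorem 3.1 to $\zeta$ with a small $\gamma\le p/3$, and then Lemma 2.2 with $\tau=\gamma$. The resulting vector $x$ is regular and satisfies both items of Theorem 3.1 with $3\gamma$ in place of $\gamma$. Set $y\equiv1$.

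If the formula is satisfiable, then $\sqrt{L(\kappa u)}\le\sqrt p+3\gamma\kappa\le2\sqrt p$, so $\mathsf{opt}\le4p$. Otherwise, for small enough $\gamma$, every unit $u$ has
$$\min_{c\ge0}L(cu)=1-\frac{(\mathbb E\,\mathsf{ReLU}_u)^2}{\mathbb E\,\mathsf{ReLU}_u^2}\ge1-\frac1\pi-O(\gamma)\ge\frac23 .$$
Since $4p\rho<2/3$, this is the required gap. ∎

## 5 An Optimal Constant Factor Approximation

In this section we prove Theorem 1.2(a). Let $\widehat{\mathbb E}$ denote the average over a sample. Put $\hat a=2\widehat{\mathbb E}[yx]$ and $\hat g=2y-\langle\hat a,x\rangle$. The empirical form of (1) is
$$Q(w)=\widehat{\mathbb E}\big[\langle w-\hat a,x\rangle^2+(\hat g-|\langle w,x\rangle|)^2\big].$$
The next lemma is proved in Appendix B.

**Lemma 5.1.** *With $\mathrm{poly}(d,B,1/\epsilon)$ samples, with probability at least $0.9$, every $w$ satisfies $|Q(w)-4L(w)|\le\epsilon(1+\|w\|^2)$.*

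A vector $u$ and a matrix $S\succeq0$ assign to each example the type $\theta=(\langle u,x\rangle,\sqrt{x^\top Sx},\hat g)$.

> **Algorithm 1: Relaxation and Gaussian rounding**
>
> 1. Over $u$ and $S\succeq0$ with $\|u\|^2+\operatorname{tr}S\le9$, minimize to within $\epsilon$ the function $\mathcal R(u,S)=\widehat{\mathbb E}[\langle u-\hat a,x\rangle^2+\mathsf{sdp}(\theta)]$.
> 2. Let $\bar s^2=\widehat{\mathbb E}[x^\top Sx]$. If $\bar s=0$, return $u$.
> 3. For each $\lambda$ such that $\lambda\bar s$ is a multiple of $\epsilon$ in $[0,3]$, draw $O(1/\epsilon)$ vectors from $\mathcal N(u,\lambda^2S)$.
> 4. Return the drawn vector with the smallest value of $Q$.

**Proof of Theorem 1.2(a).** Assume that $\epsilon$ is below a small constant and that the event of Lemma 5.1 holds.

We first check that Step 1 is a convex program. In the variables $u$ and $X=uu^\top+S$, the constraints are $X\succeq uu^\top$ and $\operatorname{tr}X\le9$. Up to an additive constant, the objective is
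$$2\,\widehat{\mathbb E}\Big[x^\top Xx-\langle u,x\rangle\langle\hat a,x\rangle-\hat g_+\sqrt{x^\top Xx}+\hat g_-|\langle u,x\rangle|\Big].$$
This is convex and semidefinite representable, so Step 1 takes polynomial time.

We have $\mathcal R(w,0)=Q(w)$, and an optimal $w^*$ has norm at most $3$. Hence the computed pair satisfies $\mathcal R(u,S)\le4\,\mathsf{opt}+O(\epsilon)\le5$.

For $w\sim\mathcal N(u,\lambda^2S)$, the definitions give
$$\mathbb E_wQ(w)=\widehat{\mathbb E}\big[\langle u-\hat a,x\rangle^2+\mathsf{rnd}_\lambda(\theta)\big].$$
The types of the examples form a profile. By Definition 2.4, the infimum of this expression over $\lambda$ is at most $\rho^*\mathcal R(u,S)<9$.

The expression is at least $\lambda^2\bar s^2$, so only $\lambda\bar s\le3$ matters. Its square root is $\sqrt2$-Lipschitz in $\lambda\bar s$. Therefore some $\lambda$ in Step 3 has $\mathbb E_wQ(w)\le4\rho^*\mathsf{opt}+O(\epsilon)$.

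Since $Q\ge0$, Markov's inequality shows that with probability $\Omega(\epsilon)$ a draw exceeds this mean by at most $\epsilon$. So with probability $0.9$ the output satisfies $Q(w)\le4\rho^*\mathsf{opt}+O(\epsilon)$. This also holds when $\bar s=0$, since then $Q(u)=\mathcal R(u,S)$.

Lemmas 2.1 and 5.1 now give $\|w\|=O(1)$, and then $L(w)\le\rho^*\mathsf{opt}+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎

## 6 An Improper PTAS for Exponential Tails

The following adaptation of the localization scheme of [DGKKS20] shows that Theorem 1.1 separates proper from improper learning.

**Proposition 6.1.** *Fix $K$ and $\eta>0$. On symmetric $(1,K)$-regular marginals, an improper learner has ratio $1+\eta$ in time $\mathrm{poly}(d,1/\epsilon)$.*

*Proof.* Estimate $a$ by $\hat a$ to within $\sqrt\epsilon$. By (1), $\|w^*-\hat a\|\le r_0:=2\sqrt{\mathsf{opt}}+\sqrt\epsilon$. Trying powers of two and keeping the best result, we may assume we know $r\in[r_0,2r_0]$. Write $w^*=\hat a+rv$ with $\|v\|\le1$. Then
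$$\mathsf{ReLU}_{w^*}(x)=\mathsf{ReLU}_{\hat a}(x)+r\,\phi_{\langle\hat a,x\rangle/r}(\langle v,x\rangle),\qquad\phi_z(t)=(z+t)_+-z_+ .$$

Choose $c=c(K)>0$ so that $\mathbb E\,e^{2c|\langle v,x\rangle|}\le4$. In the norm $\sup_t|\phi(t)|e^{-c|t|}$, the map $z\mapsto\phi_z$ extends continuously to $[-\infty,\infty]$. Each $\phi_z$ is a limit of polynomials in this norm, by Bernstein's weighted approximation theorem [Lub07].

By compactness, for any $\gamma>0$ we can split the $z$-axis into finitely many intervals, and approximate $\phi_z$ to within $\gamma$ by a single polynomial on each. The intervals and polynomials depend only on $K$ and $\gamma$. Substituting them above gives a function $h^*$ with $\|h^*-\mathsf{ReLU}_{w^*}\|_2\le2\gamma r$. Thus $L(h^*)\le(1+O(\gamma))\,\mathsf{opt}+O(\epsilon)$.

The function $h^*-\mathsf{ReLU}_{\hat a}$ is a combination of $d^{O(1)}$ known features, each an interval indicator times a monomial. Its coefficients have norm $d^{O(1)}$, and the features have bounded fourth moments. Chebyshev's inequality for the empirical second moments makes the empirical loss uniformly accurate on this coefficient ball with $\mathrm{poly}(d,1/\epsilon)$ samples. So constrained least squares finds $h$ with $L(h)\le L(h^*)+\epsilon$. Take $\gamma$ to be a small multiple of $\min\{\eta,1\}$ and rescale $\epsilon$. ∎

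## 7 Conclusions

Concentration and anti-concentration give proper ReLU regression a constant factor, but under ETH they do not give it an approximation scheme. For symmetric marginals, the surrogate's ratio of $2$ can be lowered to $\rho^*$ and, uniformly over regular classes, no further.

Three questions remain open here. Does the hardness persist for some $\alpha>1$? What is the exact threshold at $\alpha=1$, which we place between $1.02$ and $\rho^*$? Does an improper PTAS exist when $\alpha<1$?

## A Proof of Lemma 2.5

Let $\psi(u)=\mathbb E(Z-u)_+=\varphi(u)-u\bar\Phi(u)$. For $m\ge0$ and $s>0$ we have $\mathbb E|m+sZ|=m+2s\,\psi(m/s)$.

**Part (i).** At $s=0$ the cost is $3.9^2=15.21$. For $s>0$, with $u=1/s$,
$$\mathsf{cost}_Z(1,s,4.9)=15.21+2s^2\big(1-9.8\,u\psi(u)\big).$$
The function $\psi$ is log-concave, being an iterated tail integral of $\varphi$. So $u\psi(u)$ is log-concave on $(0,\infty)$. At $u=0.6$ its value is $0.10120\ldots$ and its logarithmic derivative lies in $(0,0.041)$. At $u=0.7$ its value is $0.1000\ldots$, which is smaller. The maximum therefore lies in $[0.6,0.7]$ and is at most $0.10121\,e^{0.0041}<0.1017<1/9.8$.

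**Part (ii).** Here $m+s\zeta^\circ=(3-Z^2)/2$. Its mean absolute value is $1+\mathbb E(Z^2-3)_+$, and
$$\mathbb E(Z^2-3)_+=2\sqrt3\,\varphi(\sqrt3)-4\bar\Phi(\sqrt3)>0.1415 .$$
So the cost is less than $16.21-9.8\cdot0.1415<14.83$.

**Part (iii).** For the lower bound, take the single type $(1,s,4.9)$ with $s^2=2.45^2-1$. It has $\mathsf{sdp}=11.005$, so part (i) gives $\rho^*\ge15.21/11.005>1.38$.

For the upper bound, we show that $\mathsf{rnd}_{0.7}\le1.39\,\mathsf{sdp}$ for every type. If $s=0$, both $\mathsf{rnd}_{0.7}$ and $\mathsf{sdp}$ equal $(g-|m|)^2$. Otherwise, by homogeneity and symmetry, assume $s=1$ and $m\ge0$. Put
$$A(m)=\mathbb E|m+0.7Z|=m+1.4\,\psi(m/0.7)\le m+0.56 .$$

If $g<0$, then $\mathsf{sdp}=(|g|+m)^2+2$ and $\mathsf{rnd}_{0.7}\le(|g|+m)^2+1.12|g|+0.98$. The claim follows from $0.39g^2-1.12|g|+1.8>0$.

Now let $g\ge0$ and $c=60/13$. The AM–GM inequality gives
$$1.39\,\mathsf{sdp}-\mathsf{rnd}_{0.7}=0.39(g^2+m^2+c)-2g\big(1.39\sqrt{m^2+1}-A(m)\big)\ge2gH(m),$$
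where
$$H(m)=A(m)+0.39\sqrt{m^2+c}-1.39\sqrt{m^2+1}.$$
It remains to prove $H\ge0$.

For $m\ge1.4$, the bound $A(m)\ge m$ gives
$$H(m)\ge\frac{1.8}{m+\sqrt{m^2+c}}-\frac{1.39}{m+\sqrt{m^2+1}} .$$
The ratio of the first denominator to the second decreases in $m$. At $m=1.4$ it is below $1.28<1.8/1.39$. Hence $H>0$ in this range.

For $0\le m\le1.4$, put $z=e^{-m^2/2}$. Then
$$H''(m)=\frac{2}{0.7}\,\varphi\Big(\frac m{0.7}\Big)+\frac{0.39\,c}{(m^2+c)^{3/2}}-\frac{1.39}{(m^2+1)^{3/2}}\le1.14z^2+0.182-1.39z^3<0.3 .$$
On an interval of length $0.14$, the function $H$ therefore falls below its smaller endpoint value by at most $0.3\cdot0.14^2/8<0.00074$. Direct evaluation gives:

| $m$ | 0 | .14 | .28 | .42 | .56 | .70 | .84 | .98 | 1.12 | 1.26 | 1.40 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $1000\,H(m)\ge$ | 6.3 | 5.7 | 4.0 | 2.2 | 1.0 | 1.1 | 2.8 | 6.0 | 10.3 | 15.3 | 20.4 |

Every tabulated value of $H$ is at least $0.001$, so $H>0$ on $[0,1.4]$. ∎

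## B Proof of Lemma 5.1

Let the sample have size $n$, and note that $B\ge d^2$. Each entry of the empirical second-moment matrix of $(x,y)$ has variance at most $B/n$. For each $z\in\{y,x_1,\dots,x_d\}$, symmetrization and the contraction principle give
$$\mathbb E\sup_{\|w\|\le1}\Big|(\widehat{\mathbb E}-\mathbb E)\big[z\,|\langle w,x\rangle|\big]\Big|\le4\sqrt{\frac{\mathbb E[z^2\|x\|^2]}n}\le4\sqrt{\frac Bn}.$$
Take $n=\mathrm{poly}(d,B,1/\epsilon)$. By Markov's inequality and a union bound, with probability $0.9$ all these deviations are at most $\epsilon/d$. In particular $\|\hat a-a\|\le2\epsilon$, while $\|a\|\le2$.

Expanding the squares writes $Q(w)$ as a quadratic form in $(w,\hat a,1)$, whose coefficients are empirical second moments, minus the term
$$2\,\widehat{\mathbb E}\big[(2y-\langle\hat a,x\rangle)\,|\langle w,x\rangle|\big].$$
Replacing $\widehat{\mathbb E}$ by $\mathbb E$, and then $\hat a$ by $a$, changes the total by $O(\epsilon)(1+\|w\|^2)$. By (1), the result is $4L(w)$. Rescaling $\epsilon$ proves the lemma. ∎
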